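# Branching on the Miller–Tucker–Zemlin variables

Claude

*Autonomous unpublished manuscript*

This paper compares the lifted Miller–Tucker–Zemlin (MTZ) constraints with the Dantzig–Fulkerson–Johnson (DFJ) constraints by the size of their smallest branch and bound trees, general disjunctions being allowed. For the traveling salesman problem with the MTZ variables declared integer, the MTZ formulation never needs more than $n^5$ times as many leaves as the DFJ formulation, and sometimes needs exponentially fewer. With these variables continuous, it can need factorially more. For three types of vehicle routing problems, integrality is not enough: on instances with unit data that one capacity constraint would settle, every tree has at least $2^{n^{1/3-o(1)}}$ leaves.

traveling salesman problem * vehicle routing problem * subtour elimination constraints * branch and bound * proof complexity

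## 1. Introduction

Let $G=(V,A)$ be the complete directed graph on $V=\{v_1,\dots,v_n\}$, $n\ge 3$, with an integer cost $c_{ij}$ on each arc. We call $v_1$ the *depot* and the other vertices *customers*. The *traveling salesman problem* (TSP) asks for a cheapest Hamiltonian circuit. In a *vehicle routing problem* (VRP), the customers are shared among $m$ routes through the depot, under one of the following restrictions:

(i) In the *capacitated* VRP (CVRP), the customers on a route have total weight at most $Q$.

(ii) In the *distance constrained* VRP (DVRP), a route has length at most $L$.

(iii) In the VRP *with time windows* (TWVRP), each customer is served during a prescribed interval.

Let $x_{ij}$ indicate the use of arc $(v_i,v_j)$, and let $y(S)$ be the sum of $x_{ij}$ over the arcs entering $S$. The TSP formulations studied here share the constraints

$$\sum_{j\ne i}x_{ij}=\sum_{j\ne i}x_{ji}=1\quad(i=1,\dots,n),\qquad x\ge 0. \tag{1}$$

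Formulation DFJ [7] adds

$$y(S)\ge 1\quad(\emptyset\ne S\subseteq V\setminus\{v_1\}). \tag{2}$$

Formulation MTZ [16] adds instead, for distinct customers $v_i,v_j$,

$$u_i-u_j+(n-1)x_{ij}\le n-2,\qquad 1\le u_i\le n-1. \tag{3}$$

Formulation MTZ$^+$, due to Desrochers and Laporte [9], replaces (3) by the stronger lifted constraints

$$u_i-u_j+(n-1)x_{ij}+(n-3)x_{ji}\le n-2, \tag{4}$$

$$1+(n-3)x_{i1}+\sum_{j\ne 1,i}x_{ji}\ \le\ u_i\ \le\ n-1-(n-3)x_{1i}-\sum_{j\ne 1,i}x_{ij}. \tag{5}$$

The same authors gave versions of (4) and (5) for the three VRPs.

These formulations have mostly been compared through their LP relaxations [1,3,17], and by that measure the MTZ constraints are weak. Since a tour determines the positions $u_i$, there is no need to declare them integer. It is known, however, that redundant integer variables can strengthen the cuts available for other models [8]. We therefore ask how much branching is needed to recover what the MTZ constraints lose, whether it helps to branch on $u$, and whether the answer carries over to VRPs.

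Consider a linear system in variables $p$, some of which are declared integer. A *tree* for the system is a binary tree in which each internal node branches on a disjunction $\pi p\le\pi_0$ or $\pi p\ge\pi_0+1$, and the LP at every leaf is infeasible. Here $\pi$ and $\pi_0$ are integer, and $\pi$ vanishes on the continuous variables. The *size* of a tree is its number of leaves. The tree is *simple* if it branches only on single variables. A tree for an instance with optimal value $c^*$ is a tree for its formulation together with $cx\le c^*-1$. The variables $x$ are always integer. A tree remains valid when constraints are added, so upper bounds for MTZ hold for MTZ$^+$, and lower bounds for MTZ$^+$ hold for MTZ.

When all variables are integer, trees also account for Chvátal–Gomory and split cuts [2,12]. Write such a cut as $\alpha p\le\beta$ with $\alpha$ integer, and branch on $\alpha p\le\lfloor\beta\rfloor$ or $\alpha p\ge\lfloor\beta\rfloor+1$. The disjunction that generated the cut closes the second branch with two leaves.

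Exponential lower bounds for DFJ were proved by Chvátal, Cook and Hartmann [6] for cutting planes, and by Dey, Dubey and Molinaro [10] for trees. Gläser and Pfetsch [12] obtained superpolynomial lower bounds on trees for compact integer programs, namely the clique-coloring program and random formulas. We know of no such results for the MTZ formulations with integer $u$.

Section 2 treats the TSP. With integer $u$, MTZ simulates DFJ within a factor $n^5$, is exponentially better on some instances, and has polynomial trees when the available arcs form a graph of bounded treewidth. With continuous $u$, the simulation fails. Section 3 shows that in the three VRPs, even with integer $u$, no polynomial tree proves from the lifted constraints that $m$ routes of at most three customers cannot serve $3m+1$ customers. Section 4 summarizes the bounds.

## 2. Branching on the MTZ variables in the TSP

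A single subtour elimination constraint can be recovered by raising the lower bounds on $u$ one unit at a time.

**Lemma 1.** *Let $S$ be a nonempty set of customers. With $u$ integer, the system* (1), (3), $y(S)\le 0$ *has a simple tree of size at most $(n-1)|S|^2+1\le n^3$.*

**Proof.** Suppose that $u_i\ge t$ holds for all $v_i\in S$ at the current node. This is true at the root for $t=1$. For each $v_j\in S$ in turn, branch on $u_j\le t$ or $u_j\ge t+1$, and continue in the second branch.

In the first branch, branch successively on the variables $x_{ij}$ with $v_i\in S\setminus\{v_j\}$. If $x_{ij}\ge1$, then (3) gives $u_j\ge u_i+1\ge t+1$, which is infeasible. If all these variables are zero, no arc enters $v_j$, contrary to (1). The first branch is thus closed with $|S|$ leaves.

After the rounds $t=1,\dots,n-1$, the remaining node has $u_j\ge n$ and is infeasible. □

**Proposition 1.** *If a TSP instance has a DFJ tree of size $T$, then with $u$ integer it has an MTZ tree of size at most $n^5T$.*

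**Proof.** Use the same disjunctions. By Helly's theorem, each leaf is made infeasible by at most $n(n-1)+1\le n^2-1$ constraints (2). For each corresponding set $S$ in turn, branch on $y(S)\le0$ or $y(S)\ge1$. Close the first branch by Lemma 1 and continue in the second. The last node is infeasible, so each leaf is replaced by at most $(n^2-1)n^3+1\le n^5$ leaves. □

The integrality of $u$ is essential, even for an instance made of two clusters. The next two lower bounds use the midpoint argument behind the hiding sets of Kaibel and Weltge [13].

**Proposition 2.** *Let $n=3s+1$ with $s\ge4$, and partition the customers into blocks $B_1,B_2,B_3$ of size $s$. Give cost 2 to the arcs with exactly one end in $B_3$, and cost 1 to the others. Then:*

(i) *DFJ has a tree of size 1.*

(ii) *With $u$ integer, MTZ has a simple tree of size at most $n^3$.*

(iii) *With $u$ continuous, every MTZ$^+$ tree has size at least $(s-2)!$.*

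**Proof.** By (1), $cx=n+2y(B_3)$. Hence $c^*=n+2$, and $cx\le c^*-1$ reads $y(B_3)\le\frac12$. This proves (i).

For (ii), branch successively on the $s(2s+1)$ arcs entering $B_3$. Setting any of them to 1 is infeasible, and Lemma 1 closes the last node. The size is at most $s(2s+1)+(n-1)s^2+1\le n^3$.

For (iii), identify each block with $\{1,\dots,s\}$. Let $H$ be one of the $(s-2)!$ Hamiltonian paths from 1 to $s$ on this set. Define $x^H$ by two circuits. The first leaves $v_1$, follows $H$ in $B_1$, follows $H$ in $B_2$, and returns to $v_1$. The second follows $H$ in $B_3$ and is closed by the arc $(s,1)$.

Each $x^H$ is integer, so it satisfies the branching constraints of some leaf. Suppose that $x^H$ and $x^{H'}$, with $H\ne H'$, reach the same leaf. Their midpoint $x$ satisfies the branching constraints of that leaf, as well as (1) and $cx=n$. We obtain a contradiction by finding $u$ that satisfies (4) and (5).

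The arcs of value 1 between customers divide the customers into paths, possibly single vertices, which we call *pieces*. The *first* piece starts at the successor of $v_1$ and lies in $B_1$. The *last* piece ends at the predecessor of $v_1$ and lies in $B_2$. The others are *middle* pieces. The piece that meets both $B_1$ and $B_2$ consists of the common final segment and the common initial segment of $H$ and $H'$. These segments are disjoint in $\{1,\dots,s\}$, so every piece has at most $s$ vertices.

Let $u$ increase by 1 along each piece. Let the first piece start at 1, the last piece end at $n-1$, and each middle piece have mean $n/2$. The values on the first, middle and last pieces then lie in $[1,s]$, $[s+1,2s]$ and $[2s+1,n-1]$, respectively.

Constraints (5) require $u=1$ at the successor of $v_1$, $u=n-1$ at its predecessor, and $2\le u\le n-2$ elsewhere. They are satisfied. For the two constraints (4) on a pair of customers, there are four cases.

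*Case 1.* $x_{ij}=x_{ji}=0$. The constraints hold because $1\le u\le n-1$.

*Case 2.* $x_{ij}=1$. Then $x_{ji}=0$ and $u_j=u_i+1$, and both constraints are tight.

*Case 3.* $x_{ij}=x_{ji}=\frac12$. Then $v_i$ and $v_j$ are middle pieces with one vertex each. Hence $u_i=u_j$, and both constraints are tight.

*Case 4.* $x_{ij}=\frac12$ and $x_{ji}=0$. We need
$$-\tfrac12(n-3)\le u_j-u_i\le\tfrac12(n-1).$$
Here $v_i$ ends a piece other than the last, and $v_j$ starts a piece other than the first. They lie in the same block, so at least one belongs to a middle piece. If both do, then $|u_j-u_i|\le s-1$. If $v_i$ is in the first piece, then $1\le u_i<u_j\le n/2$. If $v_j$ is in the last piece, then $n/2\le u_i<u_j\le n-1$. The required bounds follow in each case. □

The converse of Proposition 1 fails badly. The lower bound below is of the same type as those in [6,10]. What is new is that the same instance has a simple MTZ tree of linear size.

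**Proposition 3.** *For $n=3s$ with $s\ge3$, there is a TSP instance with costs in $\{1,2\}$ on which every DFJ tree has size at least $2^{s-1}$, while MTZ with $u$ integer has a simple tree of size $2n-1$.*

**Proof.** Name the vertices $a_t,b_t,f_t$, with $t$ taken modulo $s$ and $v_1=a_0$. For each $t$, give cost 1 to the two triples of arcs
$$(a_t,f_t),\ (f_t,a_{t+1}),\ (b_t,b_{t+1})\qquad\text{and}\qquad(b_t,f_t),\ (f_t,b_{t+1}),\ (a_t,a_{t+1}).$$
All other arcs have cost 2.

A solution of (1) with $cx\le n$ uses only arcs of cost 1. By (1), it has a common value $\lambda_t$ on the first triple and the value $1-\lambda_t$ on the second. Denote it by $x(\lambda)$. For binary $\lambda$ it consists of two circuits, one through all $a_t$ and one through all $b_t$. The tour
$$a_1,f_1,a_2,f_2,\dots,a_0,f_0,b_1,b_2,\dots,b_0,a_1$$
has cost $n+1$, so $c^*=n+1$.

Let $\lambda\ne\lambda'$ be binary vectors with even sums. If $y(S)=0$ in $x(\lambda)$ for a nonempty set $S$ of customers, then $S$ is the vertex set of one of its circuits. In $x(\lambda')$, the value $y(S)$ is then the number of indices with $\lambda_t\ne\lambda'_t$, which is at least 2. The same holds with $\lambda$ and $\lambda'$ exchanged. Hence the midpoint of $x(\lambda)$ and $x(\lambda')$ satisfies (2), and the two points reach different leaves. This gives $2^{s-1}$ leaves.

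For the upper bound, take $t=1,\dots,n-1$ in turn. Suppose that $u(b_{t-1})\ge t$, which holds at the root for $t=1$. Branch on $u(b_t)\le t$ or $u(b_t)\ge t+1$, and continue in the second branch. In the first, branch on $\lambda_{t-1}=x(b_{t-1},b_t)$. Either value gives a path of arcs of value 1 from $b_{t-1}$ to $b_t$ that avoids the depot, so (3) yields $u(b_t)\ge t+1$. Each round thus produces two leaves, and the final node violates $u\le n-1$. □

Both bounds remain valid if only the arcs of cost 1 and the arc $(b_0,a_1)$ are available. The bags $\{a_0,b_0,a_t,b_t,f_t,a_{t+1},b_{t+1}\}$ show that this graph has treewidth at most 6. Thus DFJ can need exponential trees at bounded treewidth. We now show that MTZ with integer $u$ cannot, by carrying out the usual dynamic program over a tree decomposition within a branch and bound tree.

**Proposition 4.** *Consider a feasible TSP instance with arbitrary integer costs, in which $x$ is fixed at zero outside a set of arcs whose underlying graph has treewidth at most $w$, where $w\ge2$. With $u$ integer, MTZ has a tree of size $n^{O(w\log w)}$.*

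**Proof.** By [4], the graph has a rooted binary tree decomposition of depth $O(\log n)$ whose bags $B_\tau$ have at most $k=3w+3$ vertices. Add a new root with an empty bag. Assign each available arc to one bag containing both its ends. Let $V_\tau$ be the set of vertices in the bags at or below $\tau$, and $A_\tau$ the set of arcs assigned to these bags. Let $c_\tau(x)$ be the cost of $x$ on $A_\tau$.

A *state* $\sigma$ at $\tau$ is a system of constraints of two kinds. For each vertex of $B_\tau$, it fixes the indegree and the outdegree of $x$ within $A_\tau$ at 0 or 1. For each pair of customers in $B_\tau$, it imposes one of $u_i-u_j\le-1$, $u_i=u_j$ and $u_i-u_j\ge1$.

A *completion* of $\sigma$ is a subset of $A_\tau$, together with real labels on the customers of $V_\tau$, such that:

(a) the degrees are as prescribed on $B_\tau$ and equal 1 on $V_\tau\setminus B_\tau$;

(b) the differences of labels on $B_\tau$ have the prescribed signs;

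(c) the labels increase strictly along each chosen arc between customers.

Let $F(\sigma)$ be the least cost of a completion, or $\infty$ if there is none. Let $R(\sigma)$ consist of the MTZ system, $\sigma$, and $c_\tau(x)\le F(\sigma)-1$, the last constraint being omitted if $F(\sigma)=\infty$. At the root, the completions are exactly the tours, so $R(\sigma)$ is the system to be refuted. We construct a tree for each $R(\sigma)$ by induction on the height of $\tau$.

First branch until the arcs assigned to $\tau$ and the states $\sigma_l$ of its children $\tau_l$ are fixed, stopping at infeasible nodes. Each path makes $O(k^2)$ branchings. At a feasible node, the decisions agree with a weak order on at most $2k$ customers, a partial successor map on $B_\tau$, and at most $4k$ binary degrees. This stage therefore has $k^{O(k)}$ nodes.

Now consider a remaining node. If some $F(\sigma_l)$ is infinite, close the node by induction. Otherwise, for each child in turn, branch on
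$$c_{\tau_l}(x)\le F(\sigma_l)-1\qquad\text{or}\qquad c_{\tau_l}(x)\ge F(\sigma_l).$$
Close the first branch by induction and continue in the second.

Suppose that the last node contains a point $(x,u)$. Take a cheapest completion of each $\sigma_l$, and transform its labels by an increasing bijection of $\mathbb R$ so that they agree with $u$ on $B_{\tau_l}$. Label the customers of $B_\tau$ by $u$. These labelings are compatible, because $V_{\tau_l}$ meets the bags outside its subtree only within $B_{\tau_l}$. Unite the completions and add the arcs assigned to $\tau$ that have value 1.

The resulting arc set has the same degrees as $x$ within $A_\tau$, so it satisfies (a). Property (b) holds because $u$ satisfies $\sigma$, and (c) holds on the added arcs by (3). We have found a completion of $\sigma$ of cost at most $c_\tau(x)<F(\sigma)$, a contradiction.

Each level of the decomposition thus multiplies the size by $k^{O(k)}$, and there are $O(\log n)$ levels. □

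## 3. A lower bound for three types of VRPs

### 3.1. The capacitated vehicle routing problem

Let $Q\ge3$ be an integer, and take $n-1=mQ+1$ customers of weight 1. The lifted formulation of [9] for $m$ vehicles is

$$\sum_{j\ne i}x_{ij}=\sum_{j\ne i}x_{ji}=1\quad(i\ge2),\qquad\sum_{j\ge2}x_{1j}=\sum_{j\ge2}x_{j1}=m,\qquad x\ge0, \tag{6}$$

$$u_i-u_j+Qx_{ij}+(Q-2)x_{ji}\le Q-1\quad(i,j\ge2;\ i\ne j), \tag{7}$$

$$u_i\ge1+\sum_{j\ne1,i}x_{ji}\quad(i\ge2), \tag{8}$$

$$u_i\le Q-(Q-2)x_{1i}-\sum_{j\ne1,i}x_{ij}\quad(i\ge2). \tag{9}$$

(The last sum is misprinted with $x_{ji}$ in [9]. See [14] for corrected constraints with general weights.)

This system has no integer solution. If the fleet size is free and all costs are 1, any tree proving that $m+1$ vehicles are optimal is a tree for (6)–(9).

The infeasibility follows at once from the DFJ capacity constraint $y(S)\ge\lceil|S|/Q\rceil$ of [15], with $S$ the set of all customers. It also follows from the LP relaxation of the compact flow formulation [11], in which $n-1$ units leave the depot and each arc carries at most $Qx_{ij}$. We show that it is very hard to derive from (6)–(9). Two known results are needed. Logarithms are in base 2.

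A *monotone real circuit* is a circuit in which every gate other than an input applies a nondecreasing function $\mathbb R^2\to\mathbb R$ to two earlier gates. It *separates* two sets of inputs if it outputs 1 on one set and 0 on the other.

**Lemma 2** (Gläser and Pfetsch [12, Theorem 4]). *Consider a system with integer coefficients in $N$ integer variables $(\eta,\xi,z)\in[0,1]^N$, made of two parts $E\eta+Cz\le a$ and $E'\xi+Dz\le b$, with $C\ge0$ and $D\le0$. Suppose that it has a tree of size $T$. Then a monotone real circuit with at most*
$$50(N+1)^2T^2\left[(N+2)^2\log(10N^3+3)\right]^{\log((4N+5)T)}$$
*gates separates the binary vectors $z$ that extend to a binary solution of the first part from those that extend to a binary solution of the second.* □

Identify $z\in\{0,1\}^{m\times m}$ with a subgraph of $K_{m,m}$. For a coloring $\chi$ of the $2m$ vertices by 0 and 1, let $z^\chi$ consist of the edges whose ends have the same color. In all probabilities involving $\chi$, it is uniform among the colorings with an odd number of ones.

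**Lemma 3** (Cavalar, Göös, Riazanov, Sofronova and Sokolov [5, Lemma 2]). *There is a constant $\kappa$ with the following property for $l\ge1$ and $0<\varepsilon<\frac12$. Every family of at least $(\kappa l\log^2(l/\varepsilon))^l$ matchings of $K_{m,m}$, each with $l$ edges, has a subfamily $\mathcal F$ with at least two members whose intersection $K$ satisfies*
$$\Pr[\,M\setminus K\subseteq z^\chi\text{ for some }M\in\mathcal F\,]\ge1-\varepsilon.\qquad\square$$

Call $\chi$ *critical* if it has exactly one more vertex of color 1 on the left than on the right. Then $z^\chi$ has no perfect matching. In [5], Lemma 3 is combined with Razborov's approximation method [19] to bound Boolean circuits, and it is noted that critical colorings can be used. We need real gates. The following proof adapts that argument to them, in the spirit of Pudlák [18].

**Lemma 4.** *There is a constant $\delta>0$ such that, for large $m$, every monotone real circuit that outputs 1 on all perfect matchings and 0 on $z^\chi$ for all critical $\chi$ has more than $2^d$ gates, where $d=\lfloor\delta m^{1/3}/\log^{2/3}m\rfloor$.*

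**Proof.** Put $\varepsilon=m^{-4d}$. Choose $\delta$ so that $\kappa d\log^2(d/\varepsilon)\le25\kappa d^3\log^2m\le m/8$. Let $\mathcal M$ be the set of matchings with at most $d$ edges, including the empty one. Then $|\mathcal M|\le(2m^2)^d$.

An *approximator* is a function $a:\mathcal M\to\mathbb R$ that is nondecreasing under inclusion. Extend it to all graphs by
$$a(z)=\max\{a(K):K\in\mathcal M,\ K\subseteq z\}.$$
A *defect* of $a$ is a pair $(K,t)$, where $K\in\mathcal M$ and $t$ is a value of $a$, such that
$$a(K)<t\qquad\text{and}\qquad\Pr[K\subseteq z^\chi\text{ and }a(z^\chi)<t]\le\varepsilon.$$

To *close* $a$, repeatedly choose a defect with largest $t$ and replace $a(M)$ by $\max\{a(M),t\}$ for all $M\supseteq K$. One step changes $a(z^\chi)$ with probability at most $\varepsilon$. It creates no new value and does not affect the conditions $a(\cdot)<t'$ for $t'>t$. Hence the chosen values $t$ never increase, and each $K$ is used at most once. Closing therefore removes all defects and changes $a(z^\chi)$ with probability at most $\varepsilon|\mathcal M|$.

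Call $M\in\mathcal M$ *essential* if $a(M)>a(M')$ for every proper subset $M'$. A closed approximator has fewer than $(m/8)^l$ essential matchings with $l$ edges, for $1\le l\le d$. Otherwise Lemma 3 gives a subfamily $\mathcal F$ of them whose intersection $K$ is properly contained in each member, and $(K,\min_{M\in\mathcal F}a(M))$ is a defect.

A uniform perfect matching contains a given matching of $l\le d$ edges with probability $(m-l)!/m!\le(2/m)^l$. It therefore contains an essential matching with more than $d/2$ edges with probability at most
$$\sum_{l>d/2}4^{-l}<2^{-d}.$$

Suppose that the circuit has at most $2^d$ gates. Define a closed approximator $a_g$ for each gate $g$. For an input, close $K\mapsto g(K)$. For $g=\varphi(g_1,g_2)$, close $K\mapsto\varphi(a_{g_1}(K),a_{g_2}(K))$. By the union bound, some perfect matching $\Pi$ contains no matching with more than $d/2$ edges that is essential for any $a_g$.

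We claim that $a_g(\Pi)\ge g(\Pi)$ for all $g$. This is clear for inputs. For $g=\varphi(g_1,g_2)$, take a minimal $K_i\subseteq\Pi$ attaining $a_{g_i}(\Pi)$, for $i=1,2$. Each $K_i$ is essential, so $K_1\cup K_2\in\mathcal M$. By induction,
$$a_g(\Pi)\ge a_g(K_1\cup K_2)\ge\varphi(a_{g_1}(\Pi),a_{g_2}(\Pi))\ge g(\Pi).$$
In particular, the output gate $o$ has $a_o(K)\ge1$ for some $K\in\mathcal M$.

Call $\chi$ *exceptional* if some closing step changes a value at $z^\chi$. This has probability at most $2^d\varepsilon|\mathcal M|\le(4/m^2)^d$. If $\chi$ is not exceptional, induction and monotonicity give $a_g(z^\chi)\le g(z^\chi)$ for all $g$. Hence every critical $\chi$ with $K\subseteq z^\chi$ is exceptional. With $m'=m-|K|$, these colorings have probability
$$2^{|K|}\binom{2m'}{m'+1}2^{1-2m}\ \ge\ \frac{2^{-d}}{2m+1}.$$
This exceeds $(4/m^2)^d$ for large $m$, a contradiction. □

**Proposition 5.** *There is a constant $\gamma>0$ such that, for all large $m$ and every integer $Q\ge3$, every tree for* (6)–(9) *with $x$ and $u$ integer has size at least*
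$$2^{\gamma m^{1/3}/\log^{5/3}m}.$$
*This remains true after adding all linear inequalities in $x$ that are valid for $m$ vehicles of capacity $Q+1$, which include constraints* (2).

**Proof.** Divide the customers into $m$ chains $p_i^1,\dots,p_i^{Q-2}$, $m$ customers $r_j$, and $m+1$ customers $f_k$. A route will consist of a chain followed by some $r_j$, possibly with an $f_k$ at either end. The choice of the pairs $(i,j)$ and the placement of the $f_k$ will form the two parts required by Lemma 2.

Introduce variables $\xi_{ij},z_{ij},\alpha_{ki},\beta_{kj}\in[0,1]$, for $i,j=1,\dots,m$ and $k=1,\dots,m+1$. Write $\alpha_i=\sum_k\alpha_{ki}$ and $\beta_j=\sum_k\beta_{kj}$, and impose

$$\sum_j\xi_{ij}=1,\qquad\sum_i\xi_{ij}=1,\qquad\xi_{ij}\le z_{ij}, \tag{10}$$

$$\sum_i\alpha_{ki}+\sum_j\beta_{kj}=1,\qquad\alpha_i\le1,\qquad\beta_j\le1, \tag{11}$$

$$z_{ij}\le\alpha_i+\beta_j,\qquad z_{ij}\le2-\alpha_i-\beta_j. \tag{12}$$

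Define $(x,u)$ by the following affine map with integer coefficients, all other arcs having value zero:

$$\begin{aligned}
&x(v_1,f_k)=\textstyle\sum_i\alpha_{ki},&&x(f_k,p_i^1)=\alpha_{ki},&&x(v_1,p_i^1)=1-\alpha_i,\\
&x(f_k,v_1)=\textstyle\sum_j\beta_{kj},&&x(r_j,f_k)=\beta_{kj},&&x(r_j,v_1)=1-\beta_j,\\
&x(p_i^h,p_i^{h+1})=1,&&x(p_i^{Q-2},r_j)=\xi_{ij},\\
&u(p_i^h)=h+\alpha_i,&&u(r_j)=Q-\beta_j,&&u(f_k)=1+(Q-1)\textstyle\sum_j\beta_{kj}.
\end{aligned}$$

We show that every real solution of (10)–(12) is mapped to a solution of (6)–(9) and of the added inequalities.

The matrix $\xi$ is doubly stochastic, and (11) defines a face of a bipartite matching polytope. Both polytopes are integral. Hence $x$ is a convex combination of solutions with $m$ routes of at most $Q+1$ customers each. It therefore satisfies (6) and the added inequalities.

Consider (7) for the pair $p=p_i^{Q-2}$, $r=r_j$. Put $\theta=\alpha_i+\beta_j$. Then $u(r)-u(p)=2-\theta$, and (10) and (12) give $\xi_{ij}\le\theta\le2-\xi_{ij}$. The two left-hand sides satisfy
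$$\theta-2+Q\xi_{ij}\le(Q-1)\xi_{ij}\le Q-1,$$
$$2-\theta+(Q-2)\xi_{ij}\le2+(Q-3)\xi_{ij}\le Q-1.$$

The remaining constraints involve $\xi$ only through its row and column sums. They are thus linear inequalities in $(\alpha,\beta)$, and it suffices to check them at the binary solutions of (11). There $1\le u\le Q$. Moreover, each remaining pair of customers either has value zero on both arcs, or has one arc of value 1 along which $u$ increases by exactly 1, the reverse arc having value zero. This gives (7). A customer entered from the depot has $u=1$, and every other customer has $u\ge2$. A customer not followed by the depot has $u\le Q-1$. This gives (8) and (9).

Now substitute the map into the disjunctions of a tree of size $T$. They remain integer disjunctions, and the leaves remain infeasible. We obtain a tree of size $T$ for (10)–(12), a system in $N=O(m^2)$ variables. Apply Lemma 2, with (11)–(12) as the first part and (10) as the second.

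Every graph containing a perfect matching extends to a binary solution of (10). For a critical $\chi$, let $\alpha_i$ be the color of left vertex $i$, and let $1-\beta_j$ be the color of right vertex $j$. Then $\sum_i\alpha_i+\sum_j\beta_j=m+1$, so these values come from a binary solution of (11). Since $\alpha_i+\beta_j=1$ on the edges of $z^\chi$, the vector $z=z^\chi$ satisfies (12).

The separating circuit is monotone, and the complete graph lies in the class containing the perfect matchings. It therefore outputs 1 on that class. Lemmas 2 and 4 now give
$$d=O(\log m\cdot\log(mT)),$$
and the bound on $T$ follows. □

By the remark on cuts in Section 1, a bound of the same form holds for the number of leaves plus the number of split cuts in branch and cut, whether $u$ is integer or continuous.

The condition $Q\ge3$ is necessary. For $Q=2$, constraints (6), (8) and (9) imply $x_{1i}+x_{i1}\ge1$. Summing over the customers gives $2m\ge2m+1$, so the LP is already infeasible.

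### 3.2. The distance constrained vehicle routing problem

Take the same customers, with all $c_{ij}=1$ and $L=Q+1$.

**Proposition 6.** *For large $m$ and $Q\ge3$, the bound of Proposition 5 holds on this instance for the lifted DVRP formulation, namely* (6) *with constraints* (21), (23) *and* (24) *of* [9].

**Proof.** All shortest distances between the depot and the customers equal 1. Constraints (23) and (24) of [9] therefore become (8) and (9). Constraints (21) become

$$u_i-u_j+Mx_{ij}+(M-2)x_{ji}\le M-1, \tag{13}$$

with $M\ge Q$. Adding the two constraints (7) for a pair gives $x_{ij}+x_{ji}\le1$. Adding $M-Q$ times this inequality to (7) gives (13). Every tree for the DVRP formulation is thus a tree for (6)–(9). □

### 3.3. The vehicle routing problem with time windows

Take the same customers and unit travel times, with window $[1,Q]$ at each customer and $[0,Q+1]$ at the depot.

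**Proposition 7.** *For large $m$ and $Q\ge3$, the bound of Proposition 5 holds on this instance for the lifted TWVRP formulation, namely* (6) *with constraints* (27)–(29) *of* [9].

**Proof.** Constraints (27) of [9] become (13) with $M\ge Q$. Constraints (28) become (8). Constraints (29) become $u_i\le Q-\sum_{j\ne1,i}x_{ij}$, which follows from (9). Again, every tree is a tree for (6)–(9). □

For general time windows, the lifted constraints of [9] need a correction [20]. Proposition 7 remains true if the coefficient of $x_{ji}$ in (13) is lowered, since this only weakens the formulation.

## 4. Summary of results

Table 1 collects the bounds. A dash means that no claim is made.

**Table 1.** Size of the smallest tree

| Instances | DFJ | MTZ$^+$, $u$ continuous | MTZ$^+$, $u$ integer |
|---|---|---|---|
| Any TSP | $T$ | – | $\le n^5T$ |
| TSP of Proposition 2 | $1$ | $\ge n^{\Omega(n)}$ | $\le n^3$ (simple) |
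| TSP of Proposition 3 | $\ge2^{n/3-1}$ | – | $\le2n-1$ (simple) |
| TSP of treewidth $\le w$, worst case | $\ge2^{\Omega(n)}$ for $w\ge6$ | – | $\le n^{O(w\log w)}$ |
| VRPs of Section 3, fixed $Q\ge3$ | $1$, with a capacity constraint | $\ge2^{n^{1/3-o(1)}}$ | $\ge2^{n^{1/3-o(1)}}$ |

For the TSP, declaring $u$ integer turns a formulation that can be factorially worse than DFJ into one that is never more than polynomially worse and can be exponentially better. For the CVRP, neither family of constraints polynomially simulates the other. One direction is Proposition 5, and the other is Proposition 3 with $m=1$ and $Q=n-1$. This gives some support to the suggestion in [9] that the two families be used together.

These results have three limits. The upper bounds concern the smallest trees, and we do not claim that a standard branching rule finds them. Proposition 2(iii) does not cover cuts involving the continuous variables $u$. Finally, we do not know whether the exponent $1/3$ in Proposition 5 is best possible.

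## References

[1] G. Angulo and D.A. Morán R., "On parametric formulations for the asymmetric traveling salesman problem", arXiv:2411.13758 (2024).

[2] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi and R. Robere, "Stabbing planes", in: *Proc. 9th Innovations in Theoretical Computer Science Conference*, 2018.

[3] T. Bektaş and L. Gouveia, "Requiem for the Miller–Tucker–Zemlin subtour elimination constraints?", *Eur. J. Oper. Res.* **236**, 820–832 (2014).

[4] H.L. Bodlaender, "NC-algorithms for graphs with small treewidth", in: *Graph-Theoretic Concepts in Computer Science*, Lecture Notes in Computer Science 344, Springer, 1989, 1–10.

[5] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova and D. Sokolov, "Monotone circuit complexity of matching", arXiv:2507.16105 (2025).

[6] V. Chvátal, W. Cook and M. Hartmann, "On cutting-plane proofs in combinatorial optimization", *Linear Algebra Appl.* **114/115**, 455–499 (1989).

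[7] G.B. Dantzig, D.R. Fulkerson and S.M. Johnson, "Solution of a large-scale traveling-salesman problem", *Oper. Res.* **2**, 393–410 (1954).

[8] S. Dash, O. Günlük and R. Hildebrand, "Binary extended formulations of polyhedral mixed-integer sets", *Math. Programming* **170**, 207–236 (2018).

[9] M. Desrochers and G. Laporte, "Improvements and extensions to the Miller–Tucker–Zemlin subtour elimination constraints", *Oper. Res. Lett.* **10**, 27–36 (1991).

[10] S.S. Dey, Y. Dubey and M. Molinaro, "Lower bounds on the size of general branch-and-bound trees", *Math. Programming* **198**, 539–559 (2023).

[11] B. Gavish and S.C. Graves, "The travelling salesman problem and related problems", Working paper, Operations Research Center, MIT, 1978.

[12] M. Gläser and M.E. Pfetsch, "Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation", in: *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 2024; arXiv:2308.04320.

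[13] V. Kaibel and S. Weltge, "Lower bounds on the sizes of integer programs without additional variables", *Math. Programming* **154**, 407–425 (2015).

[14] I. Kara, G. Laporte and T. Bektaş, "A note on the lifted Miller–Tucker–Zemlin subtour elimination constraints for the capacitated vehicle routing problem", *Eur. J. Oper. Res.* **158**, 793–795 (2004).

[15] G. Laporte, Y. Nobert and M. Desrochers, "Optimal routing under capacity and distance restrictions", *Oper. Res.* **33**, 1050–1073 (1985).

[16] C.E. Miller, A.W. Tucker and R.A. Zemlin, "Integer programming formulation of traveling salesman problems", *J. ACM* **7**, 326–329 (1960).

[17] M. Padberg and T.-Y. Sung, "An analytical comparison of different formulations of the travelling salesman problem", *Math. Programming* **52**, 315–357 (1991).

[18] P. Pudlák, "Lower bounds for resolution and cutting plane proofs and monotone computations", *J. Symbolic Logic* **62**, 981–998 (1997).

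[19] A.A. Razborov, "Lower bounds of monotone complexity of the logical permanent function", *Mat. Zametki* **37**, 887–900 (1985).

[20] Y. Yuan, D. Cattaruzza, M. Ogier and F. Semet, "A note on the lifted Miller–Tucker–Zemlin subtour elimination constraints for routing problems with time windows", *Oper. Res. Lett.* **48**, 167–169 (2020).
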